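# A Method for Computing a Stable Product Form with Almost the Density of the Unpivoted LU Factors of a Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be the number of entries in the symbolic $LU$ factors of an unsymmetric $n\times n$ sparsity pattern, for a preassigned pivot order. The pivots may vanish or cause exponential growth. A randomized method is given for computing a product form of the inverse of any nonsingular real matrix with this pattern. For each fixed $\eta>0$, the product form has $O(F^{1+\eta})$ entries and solves a system to relative accuracy $\epsilon$ in $O(F^{1+\eta})$ operations. The arithmetic uses $O(\log(n\kappa/\epsilon))$ bits, where $\kappa$ is a given bound on the condition number. After a polynomial-time analysis of the pattern, the factorization takes $O(F^{3/2+\eta})$ operations.

**1. Introduction.** A sparsity pattern and an ordering of its rows and columns determine the positions that can become nonzero in a factorization $B=LU$. Let $F$ be their number, the diagonal being counted once. In exact arithmetic, and if no pivot vanishes, the factors solve $Bx=z$ in $O(F)$ operations. An order chosen to make $F$ small, for example by the procedure of Hellerman and Rarick (1971), need not be numerically usable.

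Gill, Murray and Saunders (1975, Section 3.1) reported that, for linear programming bases ordered in this way, few interchanges were needed for stability, and an orthogonal factorization in product form was hardly denser than the triangular one. Their observation raises a general question. *Can a stable factorization always be nearly as sparse as a triangular factorization ordered with no regard for stability?*

In this paper we show that it can, if we allow a nonorthogonal product form and $O(\log(n\kappa/\epsilon))$ bits of precision. Here $\kappa$ bounds the condition number and $\epsilon$ is the relative accuracy required. For every pattern, every order and every fixed $\eta>0$, both the storage and the work per right-hand side are $O(F^{1+\eta})$ (Theorem 2). Nothing is assumed about the leading submatrices of $B$. If $\kappa$ and $1/\epsilon$ are polynomial in $n$, numbers of $O(\log n)$ bits suffice.

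The known guarantees for direct methods depend on undirected graphs. Fill under partial pivoting is bounded through the Cholesky factor of $B^TB$ (George and Ng (1985)). A regularized augmented system can be factorized in any symmetric order if extra precision is used (see Gill, Saunders and Shinnerl (1996)). Alon and Yuster (2013) and Solomonik (2025) handle zero pivots in exact arithmetic for undirected graphs with small separators or small treewidth.

Such bounds can be as large as $F^2$. Let $B=\frac14 I-\Pi-E$, where $\Pi$ is the downward cyclic shift and $E\geq0$ is strictly lower triangular, with $\|E\|\leq\frac14$ and the pattern of a bounded-degree expander. Then $B$ is triangular apart from one spike, $F=O(n)$, and the condition number is at most 3. Elimination in the given order produces an entry of modulus at least $4^{n-2}$, while the symbolic Cholesky factors of $B+B^T$ and $B^TB$ have order $n^2$ entries in every ordering. A bound of $n$ times the number of spikes would cover this example, but not a square mesh, where it is of order $n^{3/2}$ and $F$ can be $O(n\log n)$.

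Another approach is to alter small pivots or diagonal blocks and correct afterwards; see Stewart (1974), Li and Demmel (1998), Pan and Zhao (2017), and Lindquist, Luszczek and Dongarra (2025). We use this device too. The difficulty is to limit the size of the corrections. For arbitrary matrices with $m$ nonzeros of logarithmic length, Kelner (2026) solves a system in $\tilde O(mn\log(\kappa/\epsilon))$ bit operations, which is at least quadratic. We know of no earlier stable method whose work per right-hand side is almost linear in $F$ for all unsymmetric patterns.

The central result is Theorem 1, proved in Section 3. It splits the pattern recursively into block-triangular forms whose diagonal blocks have, on average, few small singular values, whatever the numerical entries may be. Section 4 converts this into a factorization. Four lemmas on which these sections depend are proved in the Appendix.

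1.1. *Notation.* Norms are 2-norms unless marked otherwise. We assume $n\geq2$ and scale $B$ so that $\|B\|\leq1$ and $\|B^{-1}\|\leq\kappa$. (Scaling by the Frobenius norm increases $\kappa$ by a factor of at most $\sqrt n$.) The pivots are in the natural order and the pattern includes the diagonal. Any entry of the pattern may be zero in $B$. We write
$$\ell=32\lceil\ln 2F\rceil .$$

The directed graph $G$ has vertex set $V=\{1,\dots,n\}$ and an edge $i\to j$ for each off-diagonal position $(i,j)$ of the pattern. For $P\subseteq V$, the induced subgraph is $G[P]$ and the principal submatrix is $B[P]$. We define
$$\nu(P)=\text{the number of singular values of }B[P]\text{ less than }1/\kappa .$$
Thus $\nu(V)=\nu(\emptyset)=0$.

**2. Dissections and Cells.** A sequence of disjoint sets $P_1,\dots,P_a$ is *ordered* if no edge goes from $P_j$ to $P_i$ with $i<j$. The corresponding submatrix of $B$ is then block upper triangular. A subset $Q$ of $P$ is *convex in* $P$ if every walk in $G[P]$ with both ends in $Q$ stays in $Q$. Each member of an ordered sequence is convex in the union. Convexity is transitive and is preserved by intersections. Moreover, if $Q$ is convex in $P$, then $Q\cap W$ is convex in $P\cap W$ for any $W$.

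Only three properties of $\nu$ are needed in Section 3:
$$\nu(P\setminus X)\leq\nu(P)+|P\cap X|,\tag{1a}$$
$$\nu(Q)\leq\nu(P)\quad\text{if $Q$ is convex in $P$},\tag{1b}$$
$$\nu\Big(\bigcup P_i\Big)=\sum\nu(P_i)\quad\text{if the $P_i$ are disjoint and no edge joins two of them}.\tag{1c}$$

To verify them, note that $\nu(P)$ is the largest dimension of a subspace whose nonzero vectors satisfy $\|B[P]x\|<\|x\|/\kappa$. For (1a), extend such a subspace for $P\setminus X$ by zeros, and impose the $|P\cap X|$ conditions that the additional components of $B[P]x$ vanish. For (1b), extension by zeros shows that the first diagonal block of a block upper-triangular matrix has no more small singular values than the whole matrix. Transposition gives the same for the last block. A convex set is the middle member of an ordered triple: the other vertices from which it can be reached, the set itself, and the rest. Finally, the matrix in (1c) is block diagonal.

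A *dissection* of a set is a rooted tree of subsets, with that set as root, in which the children of each internal node $P$ form an ordered sequence of subsets of $P$. The vertices of $P$ belonging to no child are *removed* at $P$ and form the set $X(P)$. Nothing is removed at a leaf. Empty nodes are allowed but are never subdivided. A dissection is *complete* if all its leaves are empty, and its *cost* is
$$\sum_P\big(\nu(P)+|X(P)|\big)^2 .\tag{2}$$
This quantity will govern the total size of the dense matrices in the product form.

2.1. *Use of the Pivot Order.* Let $Y^-(w)$ be the set of vertices from which $w$ can be reached in $G[\{1,\dots,w\}]$, and let $Y^+(w)$ be the set reachable from $w$ in that graph. Both contain $w$. Let $S^-(w)$ consist of the vertices outside $Y^-(w)$ with an edge into it, and $S^+(w)$ of the vertices outside $Y^+(w)$ with an edge from it. All members of $S^\pm(w)$ exceed $w$.

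By the path theorem of Rose and Tarjan (1978), an off-diagonal position $(i,j)$ belongs to the symbolic factors exactly when some path from $i$ to $j$ has all its intermediate vertices below $\min(i,j)$. So $S^-(w)$ and $S^+(w)$ give the off-diagonal positions in column $w$ of $L$ and row $w$ of $U$. If we put
$$d(w)=1+|S^-(w)|+|S^+(w)|,\qquad d(W)=\sum_{w\in W}d(w),$$
then $d(V)=F$.

A *cell* is a pair $(C,Z)$ of disjoint sets such that $C$ is convex in $V\setminus Z$. We call $Z$ its *guard*. This is essentially the notion of a normal set in Johnson, Robertson, Seymour and Thomas (2001). At a *scale* $k\geq\frac12$, the cell gives each $W\subseteq V$ the weight
$$\omega(W)=|Z\cap W|+d(C\cap W)/k .$$
The *weight of the cell* is $\omega=\omega(V)$, which is at most $2F$. From (1a) and (1b),
$$\nu(C)\leq|Z|\leq\omega .\tag{3}$$
The cell is *thin* at scale $k$ if, for all $w\in C$,
$$d(w)\leq k,\qquad \omega(Y^-(w))<\ell k,\qquad \omega(Y^+(w))<\ell k .$$

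**3. Computing a Dissection of the Pattern.** Two operations from the Appendix will be used alternately. Lemma A2 divides a cell into thin cells, with little increase in total weight. Lemma A3 divides a thin cell at random into sets with small guards. These guards may have a very large total size, but the expected sum of the values of $\nu$ stays small. For this reason most of the resulting sets will continue to share the guard of the cell containing them.

THEOREM 1 (DISSECTING A PATTERN). *For each integer $s\geq1$, a random complete dissection of $V$ can be computed from the ordered pattern alone, in time polynomial in $n$ and $s$. It has height $O(s\ell)$ and at most four children per node. For every $B$ with this pattern and $\|B^{-1}\|\leq\kappa$, its expected cost is at most $\ell^{O(s)}F^{1+1/s}$.*

*Proof.* Define
$$\rho=(2\sqrt F)^{1/s},\qquad k_j=\sqrt F/\rho^j\quad(j=0,\dots,s),$$
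so that $k_s=\frac12$. A *seed of stage* $i<s$ is a cell of weight at most $2\ell k_i$ at scale $k_i$. In particular, $(V,\emptyset)$ is a seed of stage 0. A seed of stage $i$ is dissected as follows.

(i) Apply Lemma A2 to the seed at scale $k_{i+1}$. For $j=i+2,\dots,s$, apply it at scale $k_j$ to every thin leaf obtained at scale $k_{j-1}$. Call the work at scale $k_j$ *stage* $j$, and let $X_j$ be the set of vertices removed in it. This step is deterministic. Stage $s$ removes all remaining vertices, since $d(w)>k_s$ for every $w$.

(ii) For each thin leaf of each stage, draw an independent dissection from Lemma A3. If Lemma A2 was applied to $C$ at stage $j$, let $\mathcal T_j(C)$ be the resulting tree with these random dissections attached to its leaves.

(iii) Start with the tree $\mathcal T_{i+1}$ of the seed. For $j=i+1,\dots,s-1$, each nonempty leaf $P$ of the current tree lies in a thin leaf $C$ of stage $j$. Replace $P$ by the tree of sets $P\cap N$, $N\in\mathcal T_{j+1}(C)$. Call $P$ *crowded at stage* $j$ if $|P\cap X_{j+1}|>\rho k_j$.

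(iv) At each crowded node having no crowded ancestor, discard the subtree. Dissect that node afresh as a seed of the stage at which it was crowded, using new random choices.

We first justify (iv). A leaf after stage $j$ has the form $P=Q_{i+1}\cap\dots\cap Q_j$, where $Q_t$ is a leaf of the random dissection of a thin cell $C_t$ of stage $t$, and $C_{i+1}\supseteq\dots\supseteq C_j$. Each $Q_t$ is convex in $C_t$, so $P$ is convex in $Q_j$. The guard supplied for $Q_j$ by Lemma A3 therefore makes $P$ a seed of stage $j$. By (3),
$$\nu(P)\leq2\ell k_j .\tag{4}$$

A path from the root passes through each stage at most once, which gives the height. Nonempty nodes at the same depth are disjoint, so the number of nodes and seeds, and the running time, are polynomial.

*The cost due to one seed.* Fix a seed of stage $i$. A change to the next scale multiplies weights by at most $\rho$, and Lemma A2 multiplies them by $O(\ell)$. Hence, for an absolute constant $c$, both $|X_j|$ and the total weight of the cells formed at stage $j$ of (i) are at most
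$$\ell^{c(j-i)}k_i^2/k_j .\tag{5}$$

A node of stage $j$ in (iii) has the form $N\cap Q_{i+1}\cap\dots\cap Q_{j-1}$ with $N\in\mathcal T_j(C)$. Here $Q_t$ ranges over the leaves of the random dissection of the thin cell of stage $t$ containing $C$. These dissections are independent of one another and of $\mathcal T_j(C)$. Applying Lemma A3(b) to each in turn, we find that for fixed $N$ the expected sum of $\nu$ over these nodes is at most $\ell^{2(j-i-1)}\nu(N)$.

By (3) and Lemma A3(b) again, the expected sum of $\nu(N)$ over all $N$ and $C$ is at most $1+\ell^2$ times (5). Therefore
$$\mathbb E\sum_{R\text{ of stage }j}\big(\nu(R)+|X(R)|\big)\leq\ell^{O(j-i)}k_i^2/k_j .\tag{6}$$
Discarding subtrees can only reduce this sum.

Now let $R$ be a retained node of stage $j$. It belongs to the tree grown at that stage from a set $P$, which is either the seed or an uncrowded leaf of stage $j-1$. Applying (1a) and (1b) along the path from $P$ to $R$ gives
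$$\nu(R)+|X(R)|\leq\nu(P)+|P\cap X_j|\leq\ell^{O(1)}\rho k_{j-1}=\ell^{O(1)}\rho^2k_j .\tag{7}$$
The second inequality follows from (3) and (5) if $P$ is the seed, and from (4) and the definition of crowding otherwise. Multiplying (6) by (7) and summing over $j$, we see that the nodes retained from this seed have expected cost at most $\ell^{O(s)}\rho^2k_i^2$.

*The number of seeds.* The nodes crowded at stage $j$ are disjoint. By (5), the number of them arising directly from our seed is at most
$$|X_{j+1}|/(\rho k_j)\leq\ell^{2c(j-i)}k_i^2/k_j^2 .$$
Let $\mu_j$ be $k_j^2$ times the total number of seeds of stage $j$. For every outcome of the random choices,
$$\mu_0=F,\qquad \mu_j\leq\sum_{i<j}\ell^{2c(j-i)}\mu_i ,$$
and induction gives $\mu_j\leq(2\ell^{2c})^jF$. Since each seed uses new random choices, the expected total cost is at most $\ell^{O(s)}\rho^2F$. As $\rho^2=(4F)^{1/s}$, this is the stated bound. □

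**4. Computing the Product Form.** We use the standard model of floating-point arithmetic, with unit roundoff $u$ and no overflow or underflow.

THEOREM 2 (STABLE PRODUCT FORM). *Fix $\eta>0$. Let $B$ be a real matrix whose pattern has $F$ entries in its symbolic $LU$ factors for a given pivot order. Suppose that $\|B\|\leq1$, and that $\kappa\geq\|B^{-1}\|$ and $\epsilon\in(0,1)$ are given. There is a randomized method, consisting of a polynomial-time analysis of the pattern followed by a factorization in arithmetic of $O(\log(n\kappa/\epsilon))$ bits, for which the following hold with probability at least $9/10$:*

(a) *the factorization takes $O(F^{3/2+\eta})$ operations and produces $O(F^{1+\eta})$ numbers;*

(b) *for every $z$, these numbers yield, in $O(F^{1+\eta})$ operations of the same precision, a vector $\hat x$ with*
$$\|\hat x-B^{-1}z\|\leq\epsilon\|B^{-1}z\| .$$

*The constants depend only on $\eta$. The factors $F^\eta$ may be replaced by $\exp(O(\log^{2/3}F))$ if the number of bits is multiplied by a factor of that form.*

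The proof occupies this section. Take the dissection of Theorem 1, and keep only the nonempty nodes whose depth is a multiple of $s^2$. The new tree has height $h=O(\ell/s)$ and at most $b=4^{s^2}$ children per node, still forming an ordered sequence. A node without children now has $X(P)=P$. Each new $X(P)$ is the union of at most $b$ old ones, so by the Cauchy–Schwarz inequality the cost grows by a factor of at most $b$.

With each node we associate a matrix
$$M_P=B[P]+\Omega_P\Theta_P\Omega_P^T ,$$
where $\Omega_P$ is sparse with $m_P$ columns and $\Theta_P$ is dense, as in Lemma A4. At the root, $m_V=0$ and $M_V=B$.

Let $P$ have children $P_1,\dots,P_a$. Form $T$ from the block-triangular matrix $B[P\setminus X(P)]$ by replacing its diagonal blocks by $M_{P_1},\dots,M_{P_a}$ and appending an identity block on $X(P)$. The difference $M_P-T$ consists of the modification at $P$, minus those at the children, plus a matrix confined to the rows and columns of $X(P)$. Thus
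$$M_P=T+EH^T,$$
where $E$ and $H$ have
$$r_P=m_P+\sum_i m_{P_i}+2|X(P)|$$
columns. The products $\Omega\Theta$ in $E$ are left in factored form. Woodbury's formula gives
$$M_P^{-1}=T^{-1}\big(I-EJH^TT^{-1}\big),\tag{8}$$
where
$$J=(I+H^TT^{-1}E)^{-1}=I-H^TM_P^{-1}E .\tag{9}$$

The recurrence (8) is the product form. We store $B$, together with $\Omega_P$, $\Theta_P$ and $J$ at each node. A system with matrix $M_P$ is solved by applying (8) and then making one step of iterative refinement. Systems with matrix $T$ are solved by block back substitution, using the same procedure at the children.

Let $K=(n\kappa)^{c_1}$, where $c_1$ is a large absolute constant. We choose it so that $K$ exceeds $r_P$, the norms of $M_P$, $E$, $H$ and their factors, and twice the bound in Lemma A4.

The numbers $\nu(P)$ are not known, so $m_P$ is found by trial, with children processed before their parents. For $q=2,4,8,\dots$, up to the first value that is at least $2|P|$, make up to $O(\ell)$ independent trials of the following form, stopping at the first acceptance:

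(i) draw $\Omega_P$ and $\Theta_P$ as in Lemma A4, with parameter $q$;

(ii) form $\Sigma=I+H^TT^{-1}E$ by solving $r_P$ systems with matrix $T$;

(iii) compute $J=\Sigma^{-1}$ by Householder $QR$ factorization, and reject the trial unless the computation succeeds with $\|J\|_F\leq K^5$ and $\|I-\Sigma J\|_F\leq\frac14$;

(iv) draw $z$ uniformly from $[-1,1]^P$, compute $x=M_P^{-1}z$ from (8), and accept if $\|x\|\leq2K\sqrt n$.

At the root only (ii) and (iii) are performed. Random numbers are rounded to working precision.

4.1. *Stability Considerations.* Put $\tau=\min(\epsilon,K^{-c_2b})$, with $c_2$ a large absolute constant, and take $u\leq\tau^2$. This requires $O(b\log(n\kappa/\epsilon))$ bits. We show by induction that, outside an event of small probability, every node satisfies
$$\|M_P^{-1}\|\leq K^2,\qquad \|\hat x-M_P^{-1}z\|\leq\tau\|z\|\quad\text{for all }z,\tag{10}$$
where $\hat x$ is the computed solution. Below, $\Gamma$ denotes various quantities $K^{O(b)}$ whose implied constants depend neither on the node nor on $c_2$. Thus $\Gamma\tau$ can be made smaller than any fixed power of $1/K$.

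Assume (10) for the children of $P$. Back substitution with $T$ consists of $O(b)$ steps, each a solve at a child, a matrix–vector product or an addition. Each step represents a linear map of norm $K^{O(1)}$, and commits an error of at most $K^{O(1)}\tau$ times the norm of its input. Hence $\|T^{-1}\|\leq\Gamma$, and $T^{-1}z$ is computed with error at most $\Gamma\tau\|z\|$. The computed $\Sigma$ therefore has error at most $\Gamma\tau$.

If test (iii) is passed, the exact $\Sigma$ has an inverse of norm at most $2K^5$. Then $M_P$ is nonsingular, with $\|M_P^{-1}\|\leq\Gamma$. Solution by Householder $QR$ has normwise relative backward error $r_P^{O(1)}u$ (Higham (2002), Chapter 19), so the computed $J$ has error at most $\Gamma\tau$. It follows that (8) is evaluated with error at most $\Gamma\tau\|z\|$.

The computed residual of this first solution has norm at most $\Gamma\tau\|z\|$ and rounding error at most $\Gamma u\|z\|$. After refinement the error is therefore at most
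$$\Gamma(\tau^2+u)\|z\|\leq\tau\|z\| .$$
This is the second part of (10). In particular, errors do not accumulate from level to level.

Suppose that a trial passes (iii) but $\|M_P^{-1}\|>K^2$. Let $v$ be a leading right singular vector of $M_P^{-1}$. Acceptance in (iv) implies that $|v^Tz|\leq4\sqrt n/K$ for the unrounded $z$. Some component of $v$ has modulus at least $n^{-1/2}$, so this has probability at most $4n/K$. There are $O(n\ell)$ nodes and $O(n\ell^3)$ trials. For large $c_1$, the probability that any such trial is accepted is below $1/100$. This establishes (10).

Conversely, a trial with $\|M_P^{-1}\|\leq K$ is always accepted. Indeed, (9) gives $\|J\|_F\leq K^4$, so (iii) is passed, and then so is (iv). The same reasoning applies at the root.

By Lemma A4, a trial is of this kind with probability at least $4/5$ once $q\geq2\nu(P)$; rounding $\Theta_P$ costs at most the factor 2 allowed in $K$. Therefore, except with probability $1/100$, every node accepts a trial no later than the first such $q$, and
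$$m_P=O\big((\nu(P)+1)\ell\big).\tag{11}$$

At the root, (10) and $\|z\|\leq\|B^{-1}z\|$ give the accuracy asserted in (b).

4.2. *Sparseness Considerations.* By Markov's inequality, with probability at least $19/20$ the cost of the dissection is at most 20 times the bound in Theorem 1. From (11) and the Cauchy–Schwarz inequality,
$$\sum_Pr_P^2\leq b^2\ell^{O(s)}F^{1+1/s}.$$

A solve at $P$ calls each child four times, and otherwise requires
$$O\big(\operatorname{nnz}(B[P])+|P|\ell+r_P^2\big)$$
operations. The nodes at any one depth are disjoint, and $B$ has at most $F$ nonzeros. Hence the storage, and the work for one solve at the root, are at most
$$\mathcal N=4^h\,b^2\,\ell^{O(s)}F^{1+1/s}=2^{O(s^2)}\ell^{O(s)}F^{1+O(1/s)} .\tag{12}$$

The same bound holds for the total work of one solve at each node of a given depth. A node makes $O(\ell^2)$ trials, each requiring $O(r_P+1)$ solves and $O(r_P^3)$ further operations. Since $r_P\leq\mathcal N^{1/2}$, the factorization takes at most $\ell^{O(1)}\mathcal N^{3/2}$ operations.

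The failure probabilities sum to less than $1/10$. Taking $s$ to be a sufficiently large constant, depending on $\eta$, gives (a) and (b). Taking $s=\lceil(\ln F)^{1/3}\rceil$ gives the last assertion of Theorem 2. □

4.3. *Limitations.* The exponent $3/2$ in (a) is that of unpivoted elimination in the worst case, as a dense matrix shows. For particular patterns unpivoted elimination can be much cheaper, and we do not claim to match its operation count. The bound (a) also excludes the analysis of the pattern, which can be reused for different numerical values. The constants are large, and no claim of practical efficiency is made. We do not know whether $F^\eta$ can be replaced by a power of $\log F$.

**Appendix.** Lemmas A1–A3 construct the dissections used in Section 3. Lemma A4 supplies the modifications used in Section 4.

LEMMA A1 (CUTTING A CELL). *Let $(C,Z)$ be a cell, and let $(Y,S)$ be $(Y^-(w),S^-(w))$ or $(Y^+(w),S^+(w))$. Then the "inner" and "outer" pairs*
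$$\big(C\cap Y,\ (Z\cap Y)\cup S\big),\qquad \big(C\setminus(Y\cup S),\ (Z\setminus Y)\cup S\big)$$
*are cells, of weights at most $\omega(Y)+|S|$ and $\omega-\omega(Y)+|S|$. Their vertex sets are ordered, with the inner one first for $Y^-$ and last for $Y^+$.*

*Proof.* A walk avoiding $S$ can cross the boundary of $Y$ in only one direction. If its ends are on the same side, it therefore stays on that side. If it also avoids the part of $Z$ on that side, it avoids all of $Z$, and so it stays in $C$ when its ends are in $C$. The statements about weights and order follow from the definitions. □

The next proof accumulates small cuts until a balanced one is obtained, a device familiar from graph partitioning (Spielman and Teng (2004)).

LEMMA A2 (REDUCTION TO THIN CELLS). *A cell of weight $\omega$ at scale $k\geq\frac12$ has a dissection, computable in polynomial time, of height at most $\ell$ and with at most four children per node, in which every node is a cell and every leaf is thin. The total weight of all nodes and the number of vertices removed are both $O(\ell\omega)$.*

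*Proof.* First move every vertex with $d(w)>k$ from $C$ to $Z$. This removes at most $\omega$ vertices and leaves a cell of no greater weight. From now on, $|S^\pm(w)|+1\leq k$ for all vertices $w$ in our cells.

Let $(C,Z)$ be such a cell which is not thin, and write $\omega\geq\ell k$ for its weight. We shall divide it into at most four ordered cells of total weight at most $(1+8/\ell)\omega$, each of which is thin or has weight at most $7\omega/8$.

*First step.* Suppose that $\omega(Y)>\omega/2$ for some $Y=Y^\pm(w)$ with $w\in C$. Choose the least such $w$, apply Lemma A1, and move $w$ into the guard of the inner cell. The outer cell has weight at most $\omega/2+k$ and becomes a child. The two cells have total weight at most $\omega+2k$.

Denote the inner cell by $(C',Z')$ and its weight function by $\omega'$. Its vertices are less than $w$, and its new guard vertices are at least $w$. The minimality of $w$ therefore gives
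$$\omega'(V)\leq\omega+k,\qquad \omega'(Y^\pm(w'))\leq\omega/2\quad(w'\in C').\tag{13}$$
If there is no such $w$, take $(C',Z')=(C,Z)$, and (13) holds again.

*Second step.* Begin with $(C',Z')$ as the current cell and with $a=0$. While $a<\omega/4$ and the current cell is not thin, choose a vertex $w$ in it and a set $Y=Y^\pm(w)$ of current weight at least $\ell k$. Add this weight to $a$, and replace the current cell by the outer cell of Lemma A1.

If $m$ cuts are made, then $(m-1)\ell k<\omega/4$, so $mk\leq2\omega/\ell$. Let $S$ be the union of the sets $S^\pm(w)$ used, so that $|S|\leq mk$. By (13), the last cut adds at most $\omega/2+mk$ to $a$. Hence
$$a\leq3\omega/4+mk .$$

Let $A^-$ and $A^+$ be the unions of the chosen sets $Y^-$ and $Y^+$. Edges entering $A^-$ start in $S$, and edges leaving $A^+$ end in $S$. By the argument of Lemma A1, the following three pairs are cells whose vertex sets are ordered:

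1. $(C'\cap A^-)\setminus S$, with guard $(Z'\cap A^-)\cup S$;
2. the final current cell, whose vertex set is $C'\setminus(A^-\cup A^+\cup S)$;
3. $(C'\cap A^+)\setminus(A^-\cup S)$, with guard $\big((Z'\cap A^+)\setminus A^-\big)\cup S$.

These take the place of $(C',Z')$ among the children.

Until a vertex first belongs to a chosen $Y$, its weight cannot decrease, because a move to the guard changes it from $d(w)/k\leq1$ to 1. Thus $\omega'(A^-\cup A^+)\leq a$. The first and third cells therefore have total weight at most $a+2mk$, and each has weight at most $a+mk\leq7\omega/8$.

The second cell has weight at most $\omega'(V)-a+mk$. If it is not thin, then $a\geq\omega/4$, and this too is at most $7\omega/8$. The total weight of all the children is at most
$$\omega+2k+3mk\leq(1+8/\ell)\omega ,$$
and at most $k+mk\leq\omega$ vertices have been removed.

Repeat the division on every child that is not thin. A cell that is not thin has weight between 1 and $2F$, so the height is at most $2+\log_{8/7}2F\leq\ell$. The total weight at each depth is at most $(1+8/\ell)^\ell\leq e^8$ times the original weight, and the lemma follows. □

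Labelling vertices by the first member of a random order that they reach is due to E. Cohen (1997). The estimate below applies backwards analysis (Seidel (1993)) to the count $\nu$.

LEMMA A3 (RANDOM DISSECTION OF A THIN CELL). *A cell $(C,Z)$ that is thin at scale $k$ has a random binary dissection of height at most $\ell$, computable in polynomial time without reference to the entries of $B$, in which no vertex is removed and:*

(a) *every leaf, with a suitable guard, is a cell of weight at most $2\ell k$;*

(b) *for every fixed $W\subseteq C$, the sum over all nodes $N$ satisfies*
$$\mathbb E\sum_N\nu(N\cap W)\leq\ell^2\nu(W).$$

*Proof.* For $y\in C$, let $A(y)$ be the set of vertices that reach $y$ in $G[C]$, and $D(y)$ the set reached from $y$. Both include $y$. Let $w$ be the largest member of $A(y)\cup D(y)$. If $w\in D(y)$, each vertex of $A(y)$ reaches $w$ through $y$ without leaving this union, so $A(y)\subseteq Y^-(w)$. Otherwise $w\in A(y)$, and similarly $D(y)\subseteq Y^+(w)$.

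Let $C^-$ consist of those $y$ for which $A(y)\subseteq Y^-(w)$ for some $w\in C$, and put $C^+=C\setminus C^-$. If $y\in C^-$ then $A(y)\subseteq C^-$, so the pair $C^-,C^+$ is ordered. These are the children of $C$. For $y\in C^+$, the set $D(y)$ lies in $C^+$ and in some $Y^+(w)$ with $w\in C$. We describe the dissection of $C^-$. That of $C^+$ is the same, with $D$ in place of $A$ and the order of children reversed.

List $C^-$ in uniformly random order $y_1,y_2,\dots$, and put
$$Q_i=A(y_i)\setminus\bigcup_{j<i}A(y_j).$$
This is an ordered sequence with union $C^-$. Take the $Q_i$ as leaves. For $g=1,2,4,\dots$, divide the list into consecutive groups of size $g$, the last possibly smaller, and take the union of the $Q_i$ in each group as a node. Stop when only one group remains.

Each $Q_i$ is convex in $C$ and lies in some $Y^-(w)$ with $w\in C$. It can therefore use the guard of the inner cell in Lemma A1. Its weight is then at most $\ell k+k$, which proves (a).

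For (b), fix $g$ and consider the first $j$ groups $I_1,\dots,I_j$, all of full size. Let $A_i=\bigcup_{y\in I_i}A(y)$ and $A=A_1\cup\dots\cup A_j$. Let $R_i$ consist of the vertices belonging to $A_i$ and to no other of these $j$ sets. The node defined by $I_j$ is $R_j$.

If $x\in R_i$ has an edge to $x'\in A$, then $x$ belongs to every $A_{i'}$ that contains $x'$. Hence $x'\in R_i$. Thus no edge joins distinct sets $R_i$, and their union is convex in $A$, which is itself convex in $C$. By (1b) and (1c),
$$\sum_{i=1}^j\nu(R_i\cap W)\leq\nu(W).$$
The $j$ groups are exchangeable, so $\mathbb E\,\nu(R_j\cap W)\leq\nu(W)/j$.

An incomplete last group contributes at most $\nu(W)$, by (1b). The expected sum for each $g$ is therefore at most $(2+\ln n)\nu(W)$. There are at most $2+\log_2n$ values of $g$ for each of $C^-$ and $C^+$. Adding the root gives (b). □

We use the following consequence of the sparse subspace embedding theorem of M. B. Cohen (2016). For $q\geq2$ and $p\geq1$, one can draw a $p\times m$ matrix $\Omega$, with $m=O(q\log q)$, whose rows are independent and each contain $O(\log q)$ randomly placed entries $\pm1$, the rest being zero. It has the property that, for any fixed subspace of dimension at most $q$, with probability at least $9/10$ every $x$ in that subspace satisfies $\|\Omega^Tx\|\geq\|x\|/2$.

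LEMMA A4 (RANDOM MODIFICATION OF A BLOCK). *Let $\max(2,2\nu(P))\leq q\leq4n$. Draw $\Omega$ as above with $p=|P|$, and independently draw an $m\times m$ matrix $\Theta$ with independent entries uniform on $[-1,1]$. With probability at least $4/5$, the matrix $M=B[P]+\Omega\Theta\Omega^T$ is nonsingular and $\|M^{-1}\|\leq(n\kappa)^{O(1)}$.*

*Proof.* Apply the embedding property to the span of the left and right singular vectors of $B[P]$ whose singular values are below $1/\kappa$. Fix an $\Omega$ for which it holds. The norms $\|\Omega\|$ and $\|\Theta\|$ are always at most $n^{O(1)}$.

Write $x=x_0+x_1$, where $x_0$ is the projection of $x$ on those right singular vectors. Then
$$\|B[P]x\|\geq\|x_1\|/\kappa,\qquad \|\Omega^Tx\|\geq\|x_0\|/2-\|\Omega\|\,\|x_1\| .$$
Also $\|B[P]x\|\leq\|Mx\|+\|\Omega\Theta\|\,\|\Omega^Tx\|$. Combining these inequalities, and arguing in the same way for the transpose, we obtain a number $\gamma=(n\kappa)^{O(1)}$ such that, for every admissible $\Theta$ and every $x$,
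$$\|x\|\leq\gamma\big(\|Mx\|+\|\Omega^Tx\|\big),\qquad \|x\|\leq\gamma\big(\|M^Tx\|+\|\Omega^Tx\|\big).\tag{14}$$

The polynomial $\det M$ in the entries of $\Theta$ is not identically zero. To see this, choose $\Theta$ with entries in $(-1,1)$ so as to maximize the rank of $M$. If $M$ were singular, with nonzero right and left null vectors $x$ and $y$, then (14) would give $\Omega^Tx\neq0$ and $\Omega^Ty\neq0$. Consequently $\Omega\Omega^Ty$ would lie outside the range of $M$, and $\Omega\Omega^Tx$ outside that of $M^T$. Adding a small multiple of $(\Omega^Ty)(\Omega^Tx)^T$ to $\Theta$ would then increase the rank. Thus $M$ is nonsingular with probability one.

Put $R=\Omega^TM^{-1}\Omega$. Its $(j,i)$ entry is the logarithmic derivative of $\det M$ with respect to $\theta_{ij}$, and $\det M$ is affine in that variable. When the other variables are fixed, this entry is therefore zero or of the form $1/(\theta_{ij}-\beta)$. Its modulus exceeds $10m^2$ with probability at most $1/(10m^2)$. Hence $\|R\|\leq10m^3$ with probability at least $9/10$.

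The second inequality in (14), with $x=M^{-T}\Omega z$, gives
$$\|\Omega^TM^{-1}\|\leq\gamma\big(\|\Omega\|+\|R\|\big).$$
The first, with $x=M^{-1}z$, then gives
$$\|M^{-1}\|\leq\gamma\big(1+\|\Omega^TM^{-1}\|\big)=(n\kappa)^{O(1)} .\qquad\square$$

**References**

1. N. ALON & R. YUSTER (2013), "Matrix sparsification and nested dissection over arbitrary fields," *J. ACM*, v. 60, article 25.
2. E. COHEN (1997), "Size-estimation framework with applications to transitive closure and reachability," *J. Comput. System Sci.*, v. 55, pp. 441–453.
3. M. B. COHEN (2016), "Nearly tight oblivious subspace embeddings by trace inequalities," *Proc. 27th ACM–SIAM Symposium on Discrete Algorithms*, pp. 278–287.
4. A. GEORGE & E. NG (1985), "An implementation of Gaussian elimination with partial pivoting for sparse systems," *SIAM J. Sci. Statist. Comput.*, v. 6, pp. 390–409.
5. P. E. GILL, W. MURRAY & M. A. SAUNDERS (1975), "Methods for computing and modifying the LDV factors of a matrix," *Math. Comp.*, v. 29, pp. 1051–1077.
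6. P. E. GILL, M. A. SAUNDERS & J. R. SHINNERL (1996), "On the stability of Cholesky factorization for symmetric quasidefinite systems," *SIAM J. Matrix Anal. Appl.*, v. 17, pp. 35–46.
7. E. HELLERMAN & D. RARICK (1971), "Reinversion with the preassigned pivot procedure," *Math. Programming*, v. 1, pp. 195–216.
8. N. J. HIGHAM (2002), *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia.
9. T. JOHNSON, N. ROBERTSON, P. D. SEYMOUR & R. THOMAS (2001), "Directed tree-width," *J. Combin. Theory Ser. B*, v. 82, pp. 138–154.
10. J. A. KELNER (2026), *Solving Linear Systems in $\tilde O(mn\log(\kappa/\epsilon))$ Bit Operations*, arXiv:2609.38101.
11. X. S. LI & J. W. DEMMEL (1998), "Making sparse Gaussian elimination scalable by static pivoting," *Proc. ACM/IEEE Conference on Supercomputing*.
12. N. LINDQUIST, P. LUSZCZEK & J. DONGARRA (2025), *The Stability of Block Eliminations and Additive Modifications*, arXiv:2509.07305.
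13. V. Y. PAN & L. ZHAO (2017), "Numerically safe Gaussian elimination with no pivoting," *Linear Algebra Appl.*, v. 527, pp. 349–383.
14. D. J. ROSE & R. E. TARJAN (1978), "Algorithmic aspects of vertex elimination on directed graphs," *SIAM J. Appl. Math.*, v. 34, pp. 176–197.
15. R. SEIDEL (1993), "Backwards analysis of randomized geometric algorithms," *New Trends in Discrete and Computational Geometry*, J. Pach (Editor), Springer, Berlin, pp. 37–67.
16. E. SOLOMONIK (2025), *Sparse LDL, LU, and Inverse Butterfly Factorization via Tree Decomposition*, arXiv:2504.20305.
17. D. A. SPIELMAN & S.-H. TENG (2004), "Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems," *Proc. 36th ACM Symposium on Theory of Computing*, pp. 81–90.
18. G. W. STEWART (1974), "Modifying pivot elements in Gaussian elimination," *Math. Comp.*, v. 28, pp. 537–542.
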